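# FINITE SENSITIVITY AND UNIQUENESS IN UNDERDETERMINED MATRIX JOINT DIAGONALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact joint diagonalization of $N$ real symmetric matrices $C_i=A\Lambda_iA^T$, where the $n\times r$ mixing matrix $A$ may have many more columns (sources) than rows (sensors). The diagonals of the $\Lambda_i$ form an $N\times r$ matrix $\Lambda$, which is arbitrary except that no two columns are collinear. Let $n_0$ be the least number of sensors for which the linearized problem, with $\Lambda$ known, can be nonsingular. Below $n_0$, almost every $A$ gives a continuum of solutions. We prove that from $n_0+O((rN)^{9/10})$ sensors on, almost every $A$ gives finite sensitivity and a globally unique solution, with $\Lambda$ unknown. Thus the thresholds for finite sensitivity and for uniqueness are both $(1+o(1))n_0$, uniformly in $\Lambda$, provided $N=o(n_0^{1/18})$. As a consequence, if $\Lambda$ has Kruskal rank at least $2h$ and $h=o(n^{1/18})$, then $(1-o(1))hn$ sources are identifiable for almost every $A$. At Kruskal rank $2h$, Kruskal's theorem gives $n+h-1$. The factor $h$ is optimal.

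**Key words.** Joint diagonalization, underdetermined mixtures, sensitivity, uniqueness, Kruskal rank, INDSCAL, tensor decompositions

**AMS subject classifications.** 15A23, 15A69, 14N07

## 1. Introduction and a case study

In Exact Joint Diagonalization (EJD) one observes

$$C_i=A\Lambda_iA^T,\qquad 1\le i\le N, \tag{1.1}$$

with $A\in\mathbb R^{n\times r}$ and diagonal $\Lambda_i$, and seeks $A$ up to the order and scale of its columns. Let $\Lambda$ be the matrix whose $i$th row is the diagonal of $\Lambda_i$. Its $k$th column $\lambda_k$ is the *profile* of source $k$.

For square invertible $A$, Afsari [1] showed that a single quantity governs both uniqueness and sensitivity. This is the modulus of uniqueness $|\rho|$, the largest absolute cosine between two profiles. The solution is unique exactly when $|\rho|<1$, and the first-order perturbation equations are nonsingular under the same condition. He also counted degrees of freedom to find how many matrices are needed.

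When $r>n$, as in underdetermined source separation [6], the condition $|\rho|<1$ no longer suffices. A nonsingular linearization also does not exclude a distant second solution. We ask whether sensitivity still decides uniqueness, and how many sources a given set of matrices can separate.

### 1.1. A case study: autoregressive sources

Take $r$ independent first-order autoregressive sources of unit variance, with distinct poles $t_k\in(0,1)$. The covariances of their mixture at lags $0,\dots,N-1$ have the form (1.1), with

$$\lambda_k=(1,t_k,\dots,t_k^{N-1})^T. \tag{1.2}$$

It is reasonable to regard the mixing matrix as generic. The profiles, however, lie on one curve, so theorems about generic tensors do not apply. For $r\ge\max(n,N)$, Kruskal's theorem [13] requires $r\le n+N/2-1$. We shall see that for fixed $N\ge2$ the true limit is $(1-o(1))\lfloor N/2\rfloor n$, even if competing solutions are allowed arbitrary profiles.

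### 1.2. Scope and organization of the paper

The explicit bounds known to us for an arbitrary prescribed $\Lambda$ are additive. Let $k_\Lambda$ be its Kruskal rank, the largest number such that any $k_\Lambda$ profiles are independent. Kruskal's condition requires $r\le n+k_\Lambda/2-1$, and its extension by Lovitz and Petrov [14] requires $r\le n+N/2-1$. Domanov and De Lathauwer treat structured third factors with $r\le n+k_\Lambda-2$ [7]; see [8] for their generic bounds. Commuting extensions [11] and Koszul–Young flattenings [12] reach about $4n/3$ and $2n$ terms, respectively, for generic unsymmetric tensors.

Bounds of product type are known when all factors are generic [2, 5]. They are also known for a Vandermonde factor when competing solutions must be Vandermonde too [16].

Tichavský, Phan and Koldovský [17] asked how stability and uniqueness of tensor decompositions are related. The results closest to ours are those of Casarotti and Mella [4] and Massarenti and Mella [15], who deduce identifiability from non-defectivity. They concern a general point of a secant variety, and prescribing $\Lambda$ destroys that generality. We answer the question asymptotically for (1.1) with any prescribed, pairwise non-collinear profiles, when $N$ is not too large.

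Section 2 states the main theorem and shows that a failure of uniqueness extends to a nearly square problem. The resulting matrices have small displacement rank in the sense of [10]. Section 3 uses this structure to prove finite sensitivity, and Section 4 uses it to prove uniqueness. Section 5 treats the number of matrices.

### 1.3. Notations

The columns of $A$ are $a_k$, and $A_j$ consists of its first $j$ rows. We identify (1.1) with the tensor $T=\sum_k a_k\otimes a_k\otimes\lambda_k$. Vector spaces are complex unless stated otherwise. Constants in $O(\cdot)$ are absolute. Throughout, $r\ge2$ and no two profiles are linearly dependent. In particular, $N\ge2$.

## 2. Uniqueness conditions for underdetermined EJD

**Definition 2.1.** The solution $(A,\Lambda)$ is *unique* if every expression $T=\sum_{j=1}^r a'_j\otimes a'_j\otimes\lambda'_j$ has the same terms as the given one, up to order. The competing terms may be complex or zero.

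**Definition 2.2.** A *flex* of $A$ is a family $(x_k,y_k)_{k\le r}$ such that

$$\sum_k (x_k\otimes a_k+a_k\otimes x_k)\otimes\lambda_k+\sum_k a_k\otimes a_k\otimes y_k=0. \tag{2.1}$$

It is *trivial* if $x_k=t_ka_k$ and $y_k=-2t_k\lambda_k$ for some scalars $t_k$. We say that $A$ has *finite sensitivity* if all its flexes are trivial. We call $A$ *rigid* if its only flex with $y=0$ is zero. Let $n_0=n_0(\Lambda)$ be the least number of rows of a rigid matrix.

Finite sensitivity means that the condition number of [3] is finite. Rigidity is the weaker property obtained by treating $\Lambda$ as known. The $r\times r$ identity matrix has both properties, so $n_0\le r$.

**Theorem 2.3.** *There is an absolute constant $\kappa$ such that the following hold for every $\Lambda\in\mathbb R^{N\times r}$ with pairwise non-collinear columns.*

1. *If $n<n_0$, no $A\in\mathbb R^{n\times r}$ has finite sensitivity. For almost every $A$ there is a continuum of inequivalent solutions, even with $\Lambda$ fixed.*
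2. *If $n\ge n_0+\kappa(rN)^{9/10}$, then almost every $A\in\mathbb R^{n\times r}$ has finite sensitivity, and $(A,\Lambda)$ is unique.*

*Moreover, $r\le Nn_0$. Hence both thresholds are $(1+o(1))n_0$ when $N=o(n_0^{1/18})$.*

The proof is completed in Section 4.4.

### 2.1. Elementary facts

Put

$$p_k=a_k\otimes\lambda_k,\qquad K=\operatorname{span}\{p_k\},\qquad \mathcal T_k=\{x\otimes\lambda_k+a_k\otimes y\}.$$

If $A$ is rigid, the $p_k$ are independent. Indeed, a relation $\sum\gamma_kp_k=0$ gives the flex $x_k=\gamma_kx$, $y_k=0$ for every $x$. This proves $r\le Nn_0$.

A flex of a rigid matrix is determined by $y$, so the flexes form a space of dimension at most $rN$. Such a flex is trivial as soon as $y_k\in\mathbb C\lambda_k$ for all $k$.

Rigidity and finite sensitivity persist when rows are added. To see this, suppose that $y=0$ and that the $x_k$ vanish on the old rows. The off-diagonal block of (2.1) is then a set of relations among the old $p_k$, so the new entries of the $x_k$ vanish too.

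Let $\mathbb F$ be the field generated by the entries of $\Lambda$. Call $A$ *generic* if its entries are algebraically independent over $\mathbb F$. Almost every real $A$ is generic. Both properties in Definition 2.2 are maximal-rank conditions, so each holds for generic $A$ if it holds for one matrix of the same size. In particular, a generic matrix with at least $n_0$ rows is rigid.

### 2.2. Counting degrees of freedom

For finite families $u,v$ of complex numbers, let $H(u\mid v)$ be the transcendence degree of $\mathbb F(u,v)$ over $\mathbb F(v)$. It satisfies the chain rule
$$H(u,v\mid w)=H(v\mid w)+H(u\mid v,w).$$

We identify a subspace with the entries of its reduced echelon basis. It is *defined over $u$* if these lie in $\mathbb F(u)$. Inside a $d$-dimensional space defined over $u$, a vector has $H(\cdot\mid u)\le d$, and a subspace of codimension $c$ has $H(\cdot\mid u)\le cd$.

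**Lemma 2.4.** *Let $A$ be generic and $j\ge0$. If a subspace $V\subset\mathbb C^r$ contains $b$ rows of $A$ other than the first $j$, then $H(V\mid A_j)\ge b\operatorname{codim}V$.*

*Proof.* These rows have transcendence degree $br$ over $A_j$, and at most $b\dim V$ over $V$. Apply the chain rule. □

**Lemma 2.5.** *Let $A$ be generic with at least $n_0+3$ rows. Then every rank-one element of $K$ is a multiple of some $p_k$, and $\mathcal T_k\cap K=\mathbb Cp_k$ for all $k$.*

*Proof.* We first prove a claim for generic matrices with $j\ge n_0+2$ rows: if $\lambda\neq0$ and $\sum\alpha_kp_k\in\mathbb C^j\otimes\lambda$, then $\alpha_k=0$ unless $\lambda_k$ is parallel to $\lambda$.

Delete the parallel term, if there is one, and suppose that $s\ge1$ nonzero coefficients remain. Let $U$ be the span of their profiles and $d=\dim U$. The sum is nonzero, so $\lambda\in U$, and hence $d\ge2$.

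Every row of $A$ lies in the kernel of $\gamma\mapsto\sum\gamma_k\alpha_k\lambda_k \bmod\lambda$. This map has rank $d-1$, and its kernel depends on $\alpha$ and $\lambda$ only up to scale. Lemma 2.4 gives
$$j(d-1)\le(s-1)+(d-1).$$
Rigidity with $n_0$ rows, applied to these $s$ columns, gives $sn_0\le dn_0(n_0+1)/2$. Thus $s\le(d-1)(n_0+1)$, and $j<n_0+2$. This contradiction proves the claim, and with it the first assertion.

Now let $x\otimes\lambda_k+a_k\otimes y=\sum_l\alpha_lp_l$. Project the first factor along $a_k$ onto a coordinate hyperplane. The projected columns $a_l$, $l\ne k$, have algebraically independent coordinates. The claim, with $\lambda=\lambda_k$, gives $\alpha_l=0$ for $l\neq k$. □

### 2.3. Extension to a nearly square problem

For a positive integer $b$, write
$$\tau=rN/b,\qquad \sigma=N+\tau.$$

We treat two situations together. Each provides an $n\times r$ matrix $A'$ and a symmetric bilinear map $\beta$ on $\mathbb C^r\oplus\mathbb C^r$ with values in $\mathbb C^N$.

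**(I)** For a flex $(x,y)$, let $A'$ have columns $x_k$, and put
$$\beta((\alpha,\alpha'),(\gamma,\gamma'))=\sum_k(\alpha_k\gamma'_k+\alpha'_k\gamma_k)\lambda_k+\sum_k\alpha_k\gamma_ky_k.$$

**(II)** For another solution $(A',\Lambda')$, put
$$\beta((\alpha,\alpha'),(\gamma,\gamma'))=\sum_k\alpha_k\gamma_k\lambda_k-\sum_j\alpha'_j\gamma'_j\lambda'_j.$$

In both cases $\beta$ vanishes on the row space of $[A\ A']$. Orthogonality below refers to $\beta$. Let $\pi,\pi'$ be the projections onto the two summands.

**Lemma 2.6.** *Let $m\ge n_0$ and $\ell=m+b$, and let $A$ be generic with $n\ge\ell+b$ rows. Let $Y$ be the space orthogonal to the first $\ell$ rows of $[A\ A']$, and let $\hat Y=Y^\perp$. Then:*

1. *$Y$ contains all $n$ rows, $\hat Y$ contains the first $\ell$, and $\hat Y\subset Y=\hat Y^\perp$.*
2. *On $Y$, the map $\pi$ is injective in case (I), and $\pi'$ is injective in case (II).*
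3. *The codimensions $c$ of $\pi(Y)$ and $\hat c$ of $\pi(\hat Y)$ satisfy $N(c+\hat c)\le\sigma^2$.*

*Proof.* The first assertion follows from the definitions.

Let $Y_m\supset Y$ be the space orthogonal to the first $m$ rows. An element $(0,\alpha')\in Y_m$ in case (I), or $(\alpha,0)\in Y_m$ in case (II), is a relation among the $p_k$ of $A_m$. It therefore vanishes. This proves the second assertion and shows that $\dim Y_m\le r$.

Next we show that
$$H(\beta,A'_j\mid A_j)\le rN\qquad(n_0\le j\le n). \tag{2.2}$$
In case (I), rigidity makes $A'_j$ the unique solution of a linear system over $\mathbb F(A_j,y)$. In case (II), rigidity and the Jacobian criterion show that the leading $j\times j$ blocks of the $C_i$ have transcendence degree $rj$. Thus $A_j$ is algebraic over these blocks, and hence over $(A'_j,\Lambda')$. The latter family has $rj+rN$ entries, which gives (2.2).

Apply Lemma 2.4 to $\pi(Y)$ and rows $\ell+1,\dots,\ell+b$. By (2.2), $c\le\tau$.

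Since $\dim Y\ge r-c$, the codimension of $Y$ in $Y_m$ is at most $c$. The space $Y_m$ is defined over $(\beta,A_m,A'_m)$, and $\hat Y$ is defined over $(\beta,Y)$. Consequently $H(\hat Y\mid A_m)\le rN+cr$. Lemma 2.4, applied to rows $m+1,\dots,\ell$, gives $\hat c\le\tau+\tau^2/N$. Thus $N(c+\hat c)\le2N\tau+\tau^2\le\sigma^2$. □

## 3. Sensitivity analysis

We show that not knowing the profiles costs few sensors. The idea is that one nontrivial flex would produce more than $rN$ independent flexes after some rows are deleted.

**Proposition 3.1.** *If $b\ge20\sigma^6$, then every generic $A$ with at least $n_0+3+2b$ rows has finite sensitivity.*

*Proof.* Suppose that $A$ has a nontrivial flex, with profile part $y$. Then $y_k\notin\mathbb C\lambda_k$ for some $k$. Apply Lemma 2.6 in case (I), with $m=n_0+3$. For the rest of this proof, $a_k$, $p_k$ and $K$ refer to $A_m$.

*Step 1: a factorization.* Choose an $r\times r$ matrix $M$ such that $(\alpha,\alpha M)\in\hat Y$ for all row vectors $\alpha\in\pi(\hat Y)$. Choose $G\in\mathbb C^{r\times\hat c}$ of full column rank with left kernel $\pi(\hat Y)$. The symmetric matrices
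$$R_i=M\Lambda_i+\Lambda_iM^T+\operatorname{diag}(y_{i1},\dots,y_{ir})$$
vanish as bilinear forms on $\pi(\hat Y)$. Hence $R_i=GW_i^T+W_iG^T$ for some matrices $W_i$.

Let $\xi_k$ be the $k$th row of $[G\ W_1\cdots W_N]$. On vectors of this shape, define the $\mathbb C^N$-valued pairing
$$\langle(g,w_1,\dots,w_N),(g',w'_1,\dots,w'_N)\rangle=(g\cdot w'_i+w_i\cdot g')_{i\le N}.$$
Then
$$\langle\xi_k,\xi_l\rangle=M_{kl}\lambda_l+M_{lk}\lambda_k+\delta_{kl}y_k. \tag{3.1}$$
Put $S=\operatorname{span}\{\xi_k\otimes\lambda_k\}$. By (3.1), the bilinear map
$$(\zeta\otimes\lambda,\ \zeta'\otimes\lambda')\longmapsto\langle\zeta,\zeta'\rangle\wedge\lambda\wedge\lambda'$$
vanishes on $S\times S$.

For a family $\zeta=(\zeta_k)_{k\le r}$, write $[G_\zeta\ W_{\zeta,1}\cdots W_{\zeta,N}]$ for the matrix with rows $\zeta_k$. Let
$$U=\{\zeta:\ \zeta_k\otimes\lambda_k\in S\text{ for all }k,\quad A_mG_\zeta=0\}.$$
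This space is defined over $(A_m,S)$, and it contains $\xi$.

For $0\ne\theta\in\mathbb C^{\hat c}$, the nonzero vector $G\theta$ is annihilated by rows $m+1,\dots,m+b$ of $A$. Lemma 2.4 gives $H(G\theta\mid A_m)\ge b$. On the other hand,
$$H(S,\theta)\le(N(N+1)\hat c)^2+\hat c\le5\sigma^6\le b/4.$$
Therefore
$$\dim\{G_\zeta\theta:\zeta\in U\}\ge 3b/4\qquad\text{for every }\theta\ne0. \tag{3.2}$$

*Step 2: each pair in $U$ gives a flex.* Let $\zeta,\zeta'\in U$. For $k\ne l$, Step 1 lets us write
$$\langle\zeta_k,\zeta'_l\rangle=\mu_{kl}\lambda_l+\nu_{kl}\lambda_k.$$
Put
$$x_l=\sum_{k\ne l}\mu_{kl}a_k,\qquad x'_k=\sum_{l\ne k}\nu_{kl}a_l,\qquad v_k=\langle\zeta_k,\zeta'_k\rangle.$$
Since $A_mG_\zeta=A_mG_{\zeta'}=0$, we have $\sum_{k,l}a_k\otimes a_l\otimes\langle\zeta_k,\zeta'_l\rangle=0$. Adding the transpose shows that $(x+x',2v)$ is a flex of $A_m$.

Let $Q=(\mathbb C^m\otimes\mathbb C^N)/K$. Define $\Psi_\zeta:\mathbb C^{\hat c}\to Q$ by sending $g$ to the class of the matrix with columns $A_mW_{\zeta,i}g$. Let $g_k,g'_k$ be the rows of $G_\zeta,G_{\zeta'}$. Summing the pairing against the columns of $A_m$ in one index gives
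$$\Psi_\zeta g'_k=[x_k\otimes\lambda_k+a_k\otimes v_k],\qquad \Psi_{\zeta'}g_k=[x'_k\otimes\lambda_k+a_k\otimes v_k]. \tag{3.3}$$
The sum of these two classes is a linear function of the flex, and it vanishes on trivial flexes. By rigidity of $A_m$,
$$\dim\operatorname{span}\{\Psi_\zeta G_{\zeta'}^T+\Psi_{\zeta'}G_\zeta^T:\zeta,\zeta'\in U\}\le rN. \tag{3.4}$$

*Step 3: there are many maps $\Psi_\zeta$.* If $\Psi_{\zeta'}=0$, then (3.3) and Lemma 2.5 give $v_k\in\mathbb C\lambda_k$ for all $k$. This has two consequences.

First, $\Psi_\xi\ne0$. Otherwise the choice $\zeta=\zeta'=\xi$ and (3.1) would give $y_k\in\mathbb C\lambda_k$ for all $k$. In particular, $\hat c\ge1$.

Second, whenever $\Psi_{\zeta'}=0$, the flex associated with $(\xi,\zeta')$ is trivial, so $\Psi_\xi G_{\zeta'}^T=0$.

Let $\theta^T$ be a nonzero row of a matrix of $\Psi_\xi$. Then $\zeta'\mapsto G_{\zeta'}\theta$ factors through $\zeta'\mapsto\Psi_{\zeta'}$. By (3.2), the maps $\Psi_\zeta$ form a space of dimension at least $3b/4$. Their ranges therefore span at least $3b/(4\hat c)$ dimensions.

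*Step 4: contradiction.* Put $J=\lfloor2\tau\rfloor+1$, so that $\hat c^2J\le2\sigma^5\le b/4$. By Step 3, we can choose $\zeta^1,\dots,\zeta^J\in U$ and linear forms $\varphi_i$ on $Q$ with
$$\varphi_i\Psi_{\zeta^j}=0\quad(j<i),\qquad \varphi_i\Psi_{\zeta^i}\ne0.$$
Let $V$ be the common kernel of the $G_{\zeta^i}^T$. Its codimension is at most $b/4$. The restriction of the span in (3.4) to $V$ contains the spaces
$$\mathcal V_i=\{\Psi_{\zeta^i}G_{\zeta'}^T|_V:\zeta'\in U\}.$$
Composition with $\varphi_i$ annihilates $\mathcal V_1,\dots,\mathcal V_{i-1}$. By (3.2), it has rank at least $b/2$ on $\mathcal V_i$. Hence $\dim\sum_i\mathcal V_i\ge Jb/2>rN$, contradicting (3.4). □

## 4. From finite sensitivity to uniqueness

**Proposition 4.1.** *There is an absolute constant $\kappa_1\ge20$ with the following property. If $b\ge\kappa_1\sigma^9$ and $A$ is generic with $n\ge n_0+3+3b$ rows, then $(A,\Lambda)$ is unique.*

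Let $(A',\Lambda')$ be any solution. We may assume that all $\lambda'_j\ne0$, by representing zero terms with $a'_j=0$. Put $\ell=n_0+3+2b$. By Proposition 3.1, $A_\ell$ has finite sensitivity.

Apply Lemma 2.6 in case (II), with $m=\ell-b$. The main task is to show that $c=0$. In Sections 4.1–4.3 we assume $c\ge1$ and reach a contradiction.

### 4.1. The structure of a second solution

Let $a_k,p_k,K,\mathcal T_k$ now refer to $A_\ell$. Form $q_j=a'_j\otimes\lambda'_j$ from $A'_\ell$, and put $K'=\operatorname{span}\{q_j\}$.

Extend $[A_\ell\ A'_\ell]$ to a matrix $[\hat A\ \hat A']$ whose rows span $\hat Y$. Use hats for the corresponding objects, and put $L=\hat K+\hat K'$.

Since $\hat Y^\perp=Y$, the relation $\sum\alpha_k\hat p_k=\sum\alpha'_j\hat q_j$ holds exactly when $(\alpha,\alpha')\in Y$. The same is true without hats. Hence truncation to $\ell$ rows is an isomorphism from $L$ onto $K+K'$. Also, because $\dim\hat K'\le r=\dim\hat K$,
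$$\dim L/\hat K'=c,\qquad \dim L/\hat K\le c. \tag{4.1}$$
Define
$$Z_k=(L\cap\hat{\mathcal T}_k)/\mathbb C\hat p_k.$$
By Lemma 2.5 and the truncation isomorphism, each $Z_k$ embeds in $L/\hat K$. We will bound $\sum_k\dim Z_k$ from both sides.

Choose an $r\times r$ matrix $\nu$ with $(\alpha,\alpha\nu)\in Y$ for all $\alpha\in\pi(Y)$. Since $\pi'$ is injective, there is also a matrix $\mu$ with $\gamma=\gamma'\mu^T$ for all $(\gamma,\gamma')\in\hat Y$. Thus
$$\hat a_k=\sum_j\mu_{kj}\hat a'_j,\qquad \operatorname{rank}\mu\ge r-\hat c.$$

Each matrix $\Lambda_i\mu-\nu\Lambda'_i$ vanishes as a bilinear form on $\pi(Y)\times\pi'(\hat Y)$. These spaces have codimensions at most $c$ and $\hat c$, so the matrix has rank at most $c+\hat c$. With $w=N(c+\hat c)\le\sigma^2$, we can therefore write
$$\mu_{kj}\lambda_k-\nu_{kj}\lambda'_j=\xi_k\eta_j,\qquad \xi_k\in\mathbb C^{N\times w},\quad\eta_j\in\mathbb C^w. \tag{4.2}$$

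Put $\Psi(\xi)=\sum_j\hat a'_j\otimes\xi\eta_j$. Then $\Psi(\xi_k)=\hat p_k-\sum_j\nu_{kj}\hat q_j$. So $\Psi$ induces a linear map
$$g:\operatorname{span}\{\xi_k\}\longrightarrow L/\hat K'\cong\mathbb C^c,$$
which sends $\xi_k$ to the class of $\hat p_k$. Extend $g$ linearly to $\mathbb C^{N\times w}$. For $\lambda\ne0$, define
$$S=\operatorname{span}\{\xi_k\otimes\lambda_k\},\qquad E(\lambda)=\{\xi:\xi\otimes\lambda\in S\},\qquad e(\lambda)=\dim g(E(\lambda)).$$

The matrix with rows $g(\xi_k)$ has left kernel $\pi(Y)$, which contains all $n$ rows of $A$. By Lemma 2.4, its transcendence degree is at least $cn$. Its $k$th row lies in $g(E(\lambda_k))$, a space defined over $(S,g)$. Since $H(S,g)\le(N^2w)^2+cNw=O(\sigma^8)$, we obtain
$$cn\le\sum_ke(\lambda_k)+O(\sigma^8). \tag{4.3}$$

### 4.2. A lower bound on the tangent directions

**Lemma 4.2.** *For all but $O(Nw^4)$ indices $k$, we have $\dim Z_k\ge e(\lambda_k)$.*

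*Proof.* Put $X(\lambda)=\{x:x\otimes\lambda\in L\}$. Every $\xi\in E(\lambda)$ lies in $\operatorname{span}\{\xi_k\}$. By (4.2) and linearity, it also satisfies
$$\xi\eta_j\wedge\lambda\wedge\lambda'_j=0\qquad(1\le j\le r). \tag{4.4}$$
Consider the condition
$$\xi\eta_j\in\operatorname{span}(\lambda,\lambda'_j)\quad\text{for all }j\text{ and all }\xi\in E(\lambda). \tag{4.5}$$
It follows from (4.4) if $\lambda$ is parallel to no $\lambda'_j$. Under (4.5), $\Psi(\xi)$ has the form $x\otimes\lambda$ modulo $\hat K'$. The image of $X(\lambda)\otimes\lambda$ in $L/\hat K'$ then contains $g(E(\lambda))$.

*Step 1: approachable indices.* Call $k$ *approachable* if there are vectors $\lambda^{(i)}\to\lambda_k$, not parallel to $\lambda_k$, with $e(\lambda^{(i)})=e(\lambda_k)=:e$. We show that such indices satisfy the lemma.

For large $i$, (4.5) holds at $\lambda^{(i)}$, so $X(\lambda^{(i)})$ contains an $e$-dimensional subspace. Along a subsequence, these subspaces converge to some $X\subset X(\lambda_k)$. If $\dim X(\lambda_k)>e$, then $\dim Z_k\ge e$ at once.

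Otherwise $X=X(\lambda_k)$, which contains $\hat a_k$. Fix complements of $X$ and of $\mathbb C\lambda_k$. After rescaling $\lambda^{(i)}$, we find $u_i\to0$ and $0\ne y_i\to0$ in these complements such that
$$(\hat a_k+u_i)\otimes(\lambda_k+y_i)\in L.$$
Subtract $\hat p_k$, divide by $\|u_i\|+\|y_i\|$, and pass to a subsequential limit. This gives $u\otimes\lambda_k+\hat a_k\otimes y\in L$ with $(u,y)\ne0$. Here $y\ne0$, since otherwise $u$ would lie in $X$. This element is therefore outside $X\otimes\lambda_k$, and $\dim Z_k\ge(e-1)+1$.

*Step 2: projection to a plane.* Choose coordinates on $\mathbb C^N$ in which $\lambda_k$ and $\lambda'_j$ are nonzero multiples of $(1,s_k,z_k)$ and $(1,s'_j,z'_j)$, with $z_k,z'_j\in\mathbb C^{N-2}$. We can arrange that two of these $2r$ vectors have the same $s$-coordinate only if they are parallel.

Let $\mathbb E$ be the field generated by the coordinates of all $\lambda_k,\lambda'_j,\xi_k,\eta_j$. Choose $u\in\mathbb C^{N-2}$ with entries algebraically independent over $\mathbb E$. Put
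$$\varpi(v_0,v_1,z)=(v_0,v_1,u\cdot z),\qquad t_k=u\cdot z_k,\qquad t'_j=u\cdot z'_j.$$
Consider the linear system
$$\det[\,\omega\eta_j,\ (1,s,t),\ (1,s'_j,t'_j)\,]=0\qquad(1\le j\le r) \tag{4.6}$$
in the unknown $\omega\in\mathbb C^{3\times w}$. By (4.4), $\varpi\xi$ solves it at $(s_k,t_k)$ for every $\xi\in E(\lambda_k)$.

Let $\delta\in\mathbb E[u,s,t]$ be a nonzero minor of largest size of this system, with $\delta=1$ if the system is zero. Its degree in $(s,t)$ is at most $d=3w$. Cramer's rule gives at most $d$ polynomial solutions $\omega_i(s,t)$, of degree at most $d$, that span all solutions wherever $\delta\ne0$.

Write $\omega_i\eta_j=(v_0,v_1,v_2)$. Equation (4.6) reads
$$(v_1-v_0s'_j)(t-t'_j)=(v_2-v_0t'_j)(s-s'_j).$$
Since $s-s'_j$ and $t-t'_j$ are coprime, there is a polynomial $f_{ij}$ of degree less than $d$ with
$$\omega_i\eta_j=f_{ij}\cdot(1,s,t)+(v_0-f_{ij})\cdot(1,s'_j,t'_j). \tag{4.7}$$

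*Step 3: indices with $\delta(s_k,t_k)\ne0$.* Suppose first that $\lambda_k$ is parallel to no $\lambda'_j$. Comparing (4.2) with (4.7) shows that row $k$ of $\mu$ is a combination of the vectors $(f_{ij}(s_k,t_k))_{j\le r}$. Expanding in monomials, we see that all such rows lie in one space of dimension at most $d^3$. Since $\operatorname{rank}\mu\ge r-\hat c$, there are at most $d^3+\hat c$ such indices. We discard them.

Suppose next that $\lambda_k$ is parallel to some $\lambda'_j$. For each such $j$ and each $\xi\in E(\lambda_k)$, (4.7) gives $\varpi(\xi\eta_j)\in\mathbb C\varpi\lambda_k$. The space $E(\lambda_k)$ has a basis over $\mathbb E$, so the choice of $u$ implies $\xi\eta_j\in\mathbb C\lambda_k$. Thus (4.5) holds at $\lambda_k$.

If one of these $\hat q_j$ is nonzero, it lies in the kernel of $X(\lambda_k)\otimes\lambda_k\to L/\hat K'$. Then $\dim X(\lambda_k)\ge e(\lambda_k)+1$, as required. Since $\dim\hat K'\ge r-c$, at most $c$ of the $\hat q_j$ vanish. This leaves at most $c$ further exceptions.

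*Step 4: indices with $\delta(s_k,t_k)=0$.* Discard the at most $d$ indices for which $\delta(s_k,\cdot)$ vanishes identically. For each remaining index, some $P=\partial_t^i\delta$ with $0\le i<d$ satisfies
$$P(s_k,t_k)=0,\qquad P_t(s_k,t_k)\ne0.$$
The relation $P(u,s_k,u\cdot z_k)=0$ has coefficients in $\mathbb E$, so it is an identity in $u$. Differentiating it gives $P_u+P_tz_k=0$ at $(s_k,t_k)$. Hence the polynomial map
$$\Theta(s,t)=(P_t,\ sP_t,\ -P_u),$$
of degree at most $d$, sends $(s_k,t_k)$ to a nonzero multiple of $\lambda_k$.

The space $E(\lambda)$ is the kernel of a matrix $\Phi(\lambda)$ with $Nw$ columns and entries linear in $\lambda$. Moreover,
$$e(\lambda)=\operatorname{rank}\begin{bmatrix}\Phi(\lambda)\\ g\end{bmatrix}-\operatorname{rank}\Phi(\lambda).$$
Substitute $\lambda=\Theta(s,t)$. On each irreducible component of the plane curve $P=0$, choose for each of the two matrices a largest minor that does not vanish identically there. These minors have degree at most $dNw$. By Bézout's theorem, they have at most $2d^2Nw$ zeros in total on their respective components.

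If $(s_k,t_k)$ is not one of these zeros, both ranks are constant near it on the curve. Since $P_t\ne0$, the curve is locally a graph over $s$. The vectors $\Theta/P_t=(1,s,\ast)$ then show that $k$ is approachable. Summing over the choices of $P$ gives at most $2d^3Nw$ exceptions. Altogether there are $O(Nw^4)$ exceptions. □

Since $e(\lambda_k)\le c$ and $Nw^4\le\sigma^9$, Lemma 4.2 and (4.3) give
$$\sum_k\dim Z_k\ge c\,(n-O(\sigma^9)). \tag{4.8}$$

### 4.3. An upper bound from finite sensitivity

**Lemma 4.3.** $\sum_k\dim Z_k\le c(\ell+\hat c)$.

*Proof.* Let $\mathcal Z\subset\bigoplus_kZ_k$ consist of the families satisfying
$$\sum_k[z_k]\otimes a_k=0\quad\text{in }(L/\hat K)\otimes\mathbb C^\ell.$$
By (4.1), its codimension is at most $c\ell$. For a family in $\mathcal Z$, choose representatives $z_k=\hat x_k\otimes\lambda_k+\hat a_k\otimes y_k$. There are $x'_k\in\mathbb C^\ell$ with
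$$\sum_k\big(\hat x_k\otimes a_k\otimes\lambda_k+\hat a_k\otimes a_k\otimes y_k+\hat a_k\otimes x'_k\otimes\lambda_k\big)=0. \tag{4.9}$$

Let $x_k$ be the truncation of $\hat x_k$ to $\ell$ rows. Truncating (4.9) and adding its transpose shows that $(x+x',2y)$ is a flex of $A_\ell$. It is trivial, so $x_k+x'_k=t_ka_k$ and $y_k=-t_k\lambda_k$ for some scalars $t_k$. Equation (4.9) becomes
$$\sum_k\hat x_k\otimes p_k=\sum_k\hat a_k\otimes(x_k\otimes\lambda_k).$$

Modulo $K$, the element $x_k\otimes\lambda_k$ is the truncation of $z_k$. Since truncation is injective on $L$, we obtain $\sum_k\alpha_k[z_k]=0$ for every row $\alpha$ of $\hat A$. These rows span a space of codimension $\hat c$. Hence $\dim\mathcal Z\le c\hat c$. □

Lemma 4.3 and (4.8) imply $b\le n-\ell=O(\sigma^9)$. This is a contradiction once $\kappa_1$ is large enough. Therefore $c=0$.

### 4.4. Completion of the proofs

*Proof of Proposition 4.1.* Since $c=0$, we have $K\subset K'$. Hence $K=K'$, and the $q_j$ form a basis of $K$. By Lemma 2.5, after reordering and rescaling, $\lambda'_k=\lambda_k$ and $q_k=\gamma_kp_k$.

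The $\ell\times n$ block of $T$ and the independence of the $p_k$ now give $a_k=\gamma_ka'_k$ for the full columns. Comparing their first $\ell$ entries gives $\gamma_k^2=1$. The two solutions have the same terms. □

*Proof of Theorem 2.3.* Let $n<n_0$. No $A$ is rigid, so none has finite sensitivity. The real map $A\mapsto T$, with $\Lambda$ fixed, has locally constant rank less than $nr$ at almost every point. Its fibers there have positive dimension. With $\Lambda$ fixed, the only equivalent solutions are sign changes of columns. This proves part 1.

For part 2, suppose first that $N^9\le r$. Take $b=\lceil512\kappa_1(rN)^{9/10}\rceil$. Both $N$ and $\tau$ are at most $(rN)^{1/10}$, so $b\ge\kappa_1\sigma^9$. Propositions 3.1 and 4.1 apply for $n\ge n_0+3+3b$.

If $N^9>r$, then $(rN)^{9/10}>r$, so $n>r$ when $\kappa\ge1$. A generic $A$ then has finite sensitivity by Section 2.1. It also has full column rank, and uniqueness follows from Kruskal's theorem [13]. □

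## 5. Effect of the number of matrices

Theorem 2.3 reduces a uniqueness question to exhibiting one rigid matrix. This gives the sharp asymptotic form of Kruskal's bound for generic mixing.

**Theorem 5.1.** *There is an absolute constant $\kappa'$ such that the following hold for all integers $h\ge1$.*

1. *Let $\Lambda\in\mathbb R^{N\times r}$ have Kruskal rank at least $2h$, with $N$ arbitrary. If*
$$r\le h\big(n-\kappa'(h^2n)^{9/10}\big),$$
*then almost every $A\in\mathbb R^{n\times r}$ has finite sensitivity, and $(A,\Lambda)$ is unique.*
2. *Let $N\in\{2h,2h+1\}$ and $r\ge N$, and let $\Lambda$ be given by (1.2), so that $k_\Lambda=N$. If $r>hn$, then $(A,\Lambda)$ is not unique for any real $A$ with nonzero columns.*

*Proof.* For part 1, first let $N=2h$. Divide the sources into $\lceil r/h\rceil$ classes of size at most $h$. Take $a_k$ to be the $i$th coordinate vector when $k$ is in class $i$. For $y=0$, entry $(i,j)$ of (2.1) is
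$$\sum_{k\in\text{class }j}x_k(i)\lambda_k+\sum_{k\in\text{class }i}x_k(j)\lambda_k=0.$$
It involves at most $2h$ profiles, so all its coefficients vanish. Thus $n_0\le\lceil r/h\rceil$. Since $rN\le2h^2n$, Theorem 2.3 applies with $\kappa'=2\kappa+1$.

For $N>2h$, take $2h$ general real linear combinations of the matrices. The new profiles have Kruskal rank $2h$, so the preceding case applies to them. Its finite sensitivity implies that the $a_k\otimes a_k$ are independent, because a relation with coefficients $\gamma_k$ would give the flex $x_k=0$, $y_k=\gamma_ky$. The combined matrices determine the columns of $A$ up to scale, both globally and to first order. This independence then determines the original profiles in both senses.

For part 2 we use a rank-one modification, as in Gauss–Radau quadrature [9]. Let $D=\operatorname{diag}(t_1,\dots,t_r)$. Since $r>hn$, there is a real $v\ne0$ with $AD^iv=0$ for $0\le i<h$. Put $D_s=D+svv^T$. Induction gives $AD_s^i=AD^i$ for $i\le h$, and hence
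$$AD_s^iA^T=AD^iA^T\qquad(0\le i\le2h).$$
An orthogonal diagonalization $D_s=QD'Q^T$ gives a solution with mixing matrix $AQ$ and poles on the diagonal of $D'$. For $s\ne0$ the sum of the poles has changed, so this solution is inequivalent to the given one. □

**Example 1.** In Section 1.1, four or five lags identify $(2-o(1))n$ sources, and six or seven identify $(3-o(1))n$. Neither constant can be increased.

**Example 2.** Counting equations in (2.1) shows that rigidity requires $r\le N(n+1)/2$. For fixed even $N$, Theorem 5.1 attains this count asymptotically for every $\Lambda$ of Kruskal rank $N$.

**Example 3.** Some restriction on $N$ is necessary for the thresholds to be asymptotic to $n_0$. If $\Lambda=I_r$, then $n_0=1$. Both uniqueness and finite sensitivity require the $a_k\otimes a_k$ to be independent, and hence $n(n+1)/2\ge r$.

## 6. Conclusions

The link between sensitivity and uniqueness found in [1] persists asymptotically in underdetermined mixtures. For pairwise non-collinear profiles, almost every mixing matrix, and $N=o(n_0^{1/18})$, three tasks need asymptotically the same number of sensors: local recovery with known profiles, recovery with finite sensitivity, and globally unique blind recovery. That number is determined by the rank of a linear map.

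We have not bounded the size of the sensitivity, and we do not claim that the exponent $9/10$ is optimal. It remains open whether, for fixed $N$, a bounded number of additional sensors is enough.
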